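\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bits}{\operatorname{prec}}
\newcommand{\dist}{\operatorname{dist}}

\title{Separating a Tensor Spectral Norm from a Threshold\\
Can Take $(d!)^{n-1+o(1)}$ Bits in Fixed Dimension $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how close the real spectral norm of an integer tensor in $(\R^n)^{\otimes d}$ can be to an integer threshold without being equal to it. For fixed $n\ge2$, order $d\to\infty$, and entries bounded by any $H\ge1$, we prove that the smallest such distance is
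\[
(2H)^{-(d!)^{\,n-1+o(1)}}.
\]
That the distance cannot be smaller follows from known separation bounds. Our contribution is a matching construction, which works already with entries in $\{-1,0,1\}$. For a $2\times\cdots\times2$ tensor with $N$ such entries, the worst-case precision is therefore $N^{(1+o(1))\log_2\log_2N}$ bits, which is superpolynomial in the size of the dense input. The construction first expresses high powers by multilinear equations, and then squares these equations using a Clifford product. Each step gives up only a vanishing fraction of the modes. For fixed $n$, it also determines on the same scale the largest order of flatness at the optimum and the largest number of components of the set of best rank-one approximations. No complexity assumption is used.
\end{abstract}

\section{Introduction}

Best rank-one approximation and multilinear optimization both come down to one number attached to a tensor $\T\in(\R^n)^{\otimes d}$, its spectral norm
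\[
\|\T\|:=\max_{\|x_1\|=\cdots=\|x_d\|=1}|\T(x_1,\dots,x_d)|.
\]
For fixed order and growing dimension, computing this number is NP-hard \cite{HL}. Majumdar \cite{Maj} studies the exact question whether $\|\T\|\ge\alpha$, under the name Tensor Spectral Threshold. His $\exists\R$-hardness reduction encodes quadratic equations $q_i=0$ in the quartic $B\|z\|^4-\sum_iq_i(z)^2$, whose maximum on the sphere is $B$ exactly when the equations have a common nonzero solution.

Section~7.5 of \cite{Maj} asserts that NO instances stay below the threshold by a constant $\delta>0$. For a single instance this follows from compactness. No uniform constant exists, as the classical repeated-squaring equations show. This leaves a quantitative question: \emph{what is the best gap that can be guaranteed in a given format?}

The least clear regime is that of fixed dimension and growing order. The input then has $N=n^d$ entries, but the optimization has only $O(\log N)$ variables. Repeated squaring on so few variables produces gaps with $N^{O(1)}$ bits. Polynomial-time approximation algorithms are known here for symmetric tensors \cite{FW}, and for general tensors when the permitted error is a constant fraction of the Frobenius norm \cite{BM}. One might therefore expect polynomially many bits to suffice. We show that they do not, and we find the correct rate.

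\medskip\noindent
\textbf{Main contribution.}
Let $\bits(n,d,H)$ be the largest value of $\log_2(1/|\|\T\|-\alpha|)$, over integer tensors with entries bounded by $H$ and integers $\alpha\ne\|\T\|$.

\begin{theorem}[Informal]
For every fixed $n\ge2$, as $d\to\infty$ and uniformly in $H\ge1$,
\[
\bits(n,d,H)=(d!)^{\,n-1+o(1)}\log_2(2H).
\]
The lower bound is realized by NO instances.
\end{theorem}

To reach this rate, almost every one of the $(n-1)d$ degrees of freedom must raise a small number to a power $d^{1-o(1)}$. There are two obstacles. The first is that a tensor is linear in each mode, so it contains no powers. We use $q$ auxiliary variables to make the first $q$ powers of any number of variables available at once. The second is that squaring an equation seems to require two copies of every mode, which would halve the exponent. We instead recover the second copy of a vector from the \emph{other} modes, as the gradient of a multilinear form with a very large set of maximizers.

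\medskip\noindent
\textbf{Why this matters.}
A numerical method refutes $\|\T\|\ge\alpha$ by producing an upper bound for $\|\T\|$ that is smaller than $\alpha$. On our instances, every rational bound of this kind has superpolynomial length. The rate also has a geometric meaning. A generic $2\times\cdots\times2$ tensor has $d!$ complex singular vector tuples \cite{FO}. Our result shows that nearly all of this algebraic complexity can be present at the real global maximum, even with entries in $\{-1,0,1\}$.

\medskip\noindent
\textbf{Relation to prior work.}
Separation bounds for polynomial systems, and examples built from iterated powers, are classical \cite{Can,EMT,JP,JPT}. Our upper bound on the precision is a direct application of \cite{JPT}. Those examples are designed for a bound on the total degree, and they use powers of single variables. The closest construction we know for multi-affine equations comes from the ill-conditioned zero-one matrices of Alon and V\~u \cite{AV}. Read as exponent matrices of binomial equations in $\nu$ variables, they give exponents $\nu^{(1/2+o(1))\nu}$, and Hadamard's inequality limits that method to this size. Combined with a duplication of the modes, it would give at best about the fourth root of the rate proved here. We know of no earlier statement of a superpolynomial precision bound for dense tensors of fixed dimension.

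The idea of subtracting a sum of squares from a constant form is taken from \cite{Maj}. The identity between elementary and complete symmetric polynomials \cite{Mac} and the facts about Clifford products \cite{LM} are standard. For $n=2$, our form with many maximizers is essentially the cosine of a signed sum of angles, familiar from Mermin's inequality \cite{Mer}.

\medskip\noindent
\textbf{Contributions.}
\begin{itemize}
\item For fixed $n$, we determine $\bits(n,d,H)$ up to a factor $(\log d)^{O(d)}$, for every $H\ge1$.
\item We give an exact formula that turns a least-squares problem for suitable multilinear equations into a spectral norm, without doubling the order.
\item For fixed $n$, we show that the largest \L{}ojasiewicz exponent at the optimum, and the largest number of components of the set of best rank-one approximations, are both $(d!)^{n-1+o(1)}$.
\item For all $n\ge2$ and $d\ge4$ with $nd$ large, we obtain $\bits(n,d,H)=d^{\Theta(nd)}\log H$ once $H$ exceeds a fixed power of $n^d$.
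\end{itemize}

\medskip\noindent
\textbf{Organization.}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:problem} defines the precision and bounds it from above. Sections~\ref{sec:first} and~\ref{sec:second} give the two reductions, and Section~\ref{sec:main} combines them. Section~\ref{sec:variants} treats the related quantities and general formats.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are to base $2$, and $n\ge2$ throughout. The coordinates of $x\in\R^n$ are $x(0),\dots,x(n-1)$. We identify a tensor with its multilinear form and call its arguments \emph{modes}. A \emph{unit tuple} is a tuple of unit vectors.

The \emph{height} of a tensor is the largest absolute value of an entry. It is at most the spectral norm, because entries are values at tuples of basis vectors. For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. A multilinear form $g$ satisfies $\|g\|\le\|g\|_1$. The \emph{weight} of a finite list of polynomials $(f_i)$ is $\sum_i\|f_i\|_1^2$.

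\subsection{Clifford matrices}

Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, and put
\[
\Gamma_a:=Z^{\otimes a}\otimes X\otimes I_2^{\otimes(n-1-a)}\quad(0\le a<n),
\qquad \gamma(x):=\sum_a x(a)\Gamma_a .
\]
The $\Gamma_a$ are symmetric signed permutation matrices. They square to $I$ and anticommute in pairs, so
\begin{equation}\label{eq:cliff}
\gamma(x)\gamma(y)+\gamma(y)\gamma(x)=2\langle x,y\rangle I.
\end{equation}
In particular, $\gamma(x)$ is orthogonal when $\|x\|=1$. We write $\omega$ for the first standard basis vector of $\R^{2^n}$.

\subsection{Results used without proof}

The first result is a slightly weakened form of the main theorem of \cite{JPT}.

\begin{theorem}[Jeronimo, Perrucci and Tsigaridas]\label{thm:jpt}
Let $\Omega$ be a compact connected component of a subset of $\R^\nu$, $\nu\ge2$, defined by $k$ polynomial equations and weak inequalities. Suppose that these polynomials, and a further polynomial $g$, have integer coefficients bounded in absolute value by $M$ and degrees at most an even number $D$. If $\min_\Omega g\ne0$, then
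\[
\bigl|\min\nolimits_\Omega g\bigr|\ge\bigl(16\max\{M,2\nu+2k\}\,D^\nu\bigr)^{-\nu(2D)^\nu}.
\]
\end{theorem}

We also use the Cartan--Dieudonn\'e theorem: every orthogonal map of $\R^n$ is a product of at most $n$ hyperplane reflections. The following facts are needed only for Remark~\ref{rem:sym} and Section~\ref{sec:variants}.

\begin{theorem}\label{thm:tools}
Let $f$ be a real polynomial of degree at most $D$ in $\nu$ variables.
\begin{enumerate}
\item[(a)] Near each real zero of $f$, one has $|f(y)|\ge c\,\dist(y,f^{-1}(0))^{D(6D-3)^{\nu-1}}$ for some $c>0$ \cite{KS}.
\item[(b)] The real zero set of $f$ has at most $D(2D-1)^{\nu-1}$ connected components \cite{Mil}.
\end{enumerate}
\end{theorem}

\begin{theorem}[Banach \cite{Ban}]\label{thm:banach}
A symmetric tensor satisfies $\|\T\|=\max_{\|x\|=1}|\T(x,\dots,x)|$.
\end{theorem}

\section{Threshold Precision: Problem Formulation}\label{sec:problem}

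\subsection{The smallest gap}

\begin{definition}[Threshold precision]
For integers $d,H\ge1$, let $\delta(n,d,H)$ be the minimum of $|\|\T\|-\alpha|$ over all integer tensors $\T\in(\R^n)^{\otimes d}$ of height at most $H$ and all integers $\alpha\ne\|\T\|$. Put
\[
\bits(n,d,H):=\log\frac1{\delta(n,d,H)}.
\]
\end{definition}

A rational threshold reduces to this case on multiplying the instance by its denominator.

\subsection{An upper bound}

\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ such that $\bits(n,d,H)\le(Cd)^{(n-1)d}\log(2H)$.
\end{proposition}

\begin{proof}
Let $N=n^d$. We may assume $|\|\T\|-\alpha|<1$, so that $0\le\alpha\le NH$. Choose a maximizing unit tuple, and permute the coordinates in each mode so that coordinate $0$ is largest in absolute value. Let $\Omega$ be the set of $(y_1,\dots,y_d,\lambda)$ with $y_j\in[-1,1]^{n-1}$, $\lambda\ge0$ and
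\[
\lambda^2\prod_j(1+\|y_j\|^2)=\T\bigl((1,y_1),\dots,(1,y_d)\bigr)^2 .
\]
This is the graph of a continuous function on a cube, so it is compact and connected. The minimum of $\alpha-\lambda$ on $\Omega$ is $\alpha-\|\T\|$.

Apply Theorem~\ref{thm:jpt} with $\nu=(n-1)d+1$, $k=\nu+1$, $D=2d+2$ and $M=N^2H^2$. It gives
\[
\bits(n,d,H)\le\nu(4d+4)^\nu\bigl(2\log H+O(\nu\log(2d+2))\bigr),
\]
which implies the claim.
\end{proof}

\begin{remark}[Symmetric tensors]\label{rem:sym}
For a symmetric tensor, Theorem~\ref{thm:banach} allows the same proof with $\nu=n$. For fixed $n$, a precision of $d^{O(1)}\log(2H)$ bits then suffices. Our examples must therefore be non-symmetric.
\end{remark}

\section{From Layered Systems to Transversal Multilinear Systems}\label{sec:first}

Fix integers $b\ge1$, $p\ge2$ and $q\ge1$, and put
\begin{equation}\label{eq:KV}
V:=(n-1)pb,\qquad K:=p+2(n-1)q+2^{n+1}.
\end{equation}

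\subsection{Source problem}

Split the variables $z_1,\dots,z_V$ into $b$ consecutive \emph{layers}, each of length $(n-1)p$.

\begin{definition}[Layered system]
A layered system is a finite list of integer polynomials, each of one of two types:
\begin{enumerate}
\item[(1)] $c+\sum_i\sum_{r=1}^qc_{i,r}z_i^r$, where $i$ ranges over a single layer;
\item[(2)] $z_{i+1}-z_i$, where $z_i$ ends a layer and $z_{i+1}$ begins the next.
\end{enumerate}
\end{definition}

\subsection{Target problem}

Consider vectors $x_{j,l}\in\R^n$ with $1\le j\le K$ and $1\le l\le b$. We call $(j,l)$ the \emph{cell} in \emph{block} $j$ and \emph{layer} $l$.

\begin{definition}[Transversal system]
A transversal form is an integer multilinear form in the vectors of a set of cells that lie in distinct blocks. A transversal system is a finite list $(g_i)$ of such forms. Different forms may use different cells. The \emph{residual} of the system is $\Phi(x):=\sum_ig_i(x)^2$.
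\end{definition}

The cells with $j\le p$ are the \emph{main cells}. If all of them have $x_{j,l}(0)\ne0$, we define $z(x)\in\R^V$ as the list of ratios
\[
x_{j,l}(a)/x_{j,l}(0)\qquad(1\le l\le b,\ 1\le j\le p,\ 1\le a\le n-1),
\]
in lexicographic order of $(l,j,a)$.

\subsection{Statement of the reduction}

\begin{theorem}\label{thm:first}
For every layered system $(f_i)$ of weight $W$, there is a transversal system whose weight $A$ satisfies $1\le A\le n^{6K}(20bK+4W)$ and which has the following properties.
\begin{enumerate}
\item[(a)] If $\Phi(x)=0$ at a unit tuple $x$, then $z(x)$ is defined and is a common zero of the $f_i$.
\item[(b)] For every $z\in[-1,1]^V$, there is a unit tuple $x$ with $z(x)=z$ and $\Phi(x)\le\sum_if_i(z)^2$.
\end{enumerate}
\end{theorem}

\subsection{Multi-affine powering}

Let $e_k$ denote the $k$th elementary symmetric polynomial, and set $h_0:=1$.

\begin{lemma}\label{lem:power}
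For every $y=(y_1,\dots,y_p)$, the equations
\begin{equation}\label{eq:eh}
\sum_{k=0}^r(-1)^ke_k(y)\,h_{r-k}=0\qquad(1\le r\le q)
\end{equation}
have a unique solution $h_1,\dots,h_q$. At this solution, for $1\le j\le p$ and $0\le r\le q$,
\begin{equation}\label{eq:P}
y_j^{\,r}=P_{j,r}(y,h):=\sum_{k=0}^r(-1)^ke_k\bigl((y_i)_{i\ne j}\bigr)\,h_{r-k}.
\end{equation}
If $y\in[-1,1]^p$, then $|h_r|\le2^{p+q}$.
\end{lemma}

\begin{proof}
The equations say that
\[
\prod_{i=1}^p(1-\theta y_i)\cdot\sum_{r=0}^qh_r\theta^r\equiv1\pmod{\theta^{q+1}}.
\]
Hence $h_r$ is the sum of the $\binom{p+r-1}{r}\le2^{p+q}$ monomials of degree $r$ in $y$. Dividing the congruence by $1-\theta y_j$ and comparing coefficients gives \eqref{eq:P}.
\end{proof}

The polynomials in \eqref{eq:eh} and \eqref{eq:P} are affine in each $y_i$, are jointly affine in $h$, and have $\|\cdot\|_1\le2^p$.

\subsection{The multilinear system}

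We describe the forms for one layer and omit its index $l$. For $j\le p$, let $y_j\in\R^{n-1}$ be the vector of ratios $x_j(a)/x_j(0)$, $1\le a\le n-1$.

Group the remaining cells of the layer into $(n-1)q+2^n$ pairs. For each pair of vectors $(s,\tilde s)$, include the forms
\begin{equation}\label{eq:pair}
s(a)\tilde s(a')-s(a')\tilde s(a)\qquad(0\le a<a'<n).
\end{equation}
The pair represents the \emph{auxiliary scalar}
\[
2n^K\,\frac{s(0)\tilde s(1)}{\langle s,\tilde s\rangle}.
\]
If the forms \eqref{eq:pair} vanish at unit vectors, then $\tilde s=\pm s$, and the denominator is $\pm1$. With $\tilde s=s$, the scalar can take any value in $[-n^K,n^K]$.

For each of the $n-1$ coordinates of the $y_j$, we use $q$ auxiliary scalars as the variables $h_1,\dots,h_q$ of Lemma~\ref{lem:power}. The last $2^n$ scalars form a vector $w$. Consider the following polynomials:
\begin{enumerate}
\item \textbf{Powering equations:} the left sides of \eqref{eq:eh}, for each of the $n-1$ coordinates.
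\item \textbf{Finiteness equations:} the $2^n$ entries of $\gamma(1,y_1)\cdots\gamma(1,y_p)\,\omega-w$.
\item \textbf{Input equations:} each $f_i$ of type (1) in this layer, with every positive power of a variable replaced by its expression \eqref{eq:P}.
\end{enumerate}
Each of these polynomials $f$ is affine in every vector $y_j$ and jointly affine in the auxiliary scalars. Multiplying it by
\[
\Lambda:=\prod_{j\le p}x_j(0)\prod_{\text{pairs}}\langle s,\tilde s\rangle
\]
therefore gives an integer form $g$ that is multilinear in the $K$ cells of the layer. We include all these forms. A monomial of $f$ turns into a product of coordinates, at most $K$ inner products, and at most one factor $2n^K$. Thus
\begin{equation}\label{eq:l1}
\|g\|_1\le2n^{2K}\|f\|_1 .
\end{equation}

Finally, for each $f_i$ of type (2), joining layers $l$ and $l+1$, include
\[
x_{1,l+1}(1)\,x_{p,l}(0)-x_{1,l+1}(0)\,x_{p,l}(n-1).
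\]
This form is transversal because $p\ge2$.

\subsection{Correctness of the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
\textbf{Weight.} In one layer, the forms \eqref{eq:pair} have total weight between $1$ and $Kn^2$. There are at most $K$ powering and finiteness equations, each with $\|f\|_1\le2n^K$. By \eqref{eq:l1}, their forms contribute at most $16Kn^{6K}$. Each input polynomial $f_i$ gives a form with $\|g\|_1\le2n^{2K}2^p\|f_i\|_1\le2n^{3K}\|f_i\|_1$. Summing proves the bound on $A$.

\medskip\noindent
\textbf{Part (a).} Suppose that $\Phi(x)=0$. By \eqref{eq:pair}, every $\langle s,\tilde s\rangle$ is $\pm1$. In each layer, the finiteness forms then say that the unit vector $\gamma(x_1)\cdots\gamma(x_p)\omega$ equals $\prod_{j\le p}x_j(0)$ times some vector. Hence no $x_j(0)$ with $j\le p$ vanishes. So $z(x)$ is defined and $\Lambda\ne0$ in every layer. We may divide out the denominators, and Lemma~\ref{lem:power} gives $f_i(z(x))=0$ for all $i$.

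\medskip\noindent
\textbf{Part (b).} Read the vectors $y_j$ from $z$, and put $x_j=(1,y_j)/\|(1,y_j)\|$. Solve the powering and finiteness equations for $h$ and $w$. The solutions satisfy $|h_r|\le2^{p+q}\le n^K$ and $\|w\|\le n^{p/2}\le n^K$, so they can be represented by unit pairs with $\tilde s=s$. All forms now vanish, except possibly those that come from the $f_i$. Each of these equals $f_i(z)$ times a factor of absolute value at most $1$.
\end{proof}

\section{Reduction from Transversal Systems to Tensor Spectral Threshold}\label{sec:second}

From now on, assume that $b\equiv n\pmod2$. We square a transversal system by adding only $n$ modes to each block of $b$ cells.

\subsection{A form with many maximizers}

Define the integer tensor
\[
F(x_1,\dots,x_{b+n}):=\omega^\top\gamma(x_1)\cdots\gamma(x_{b+n})\,\omega .
\]

\begin{lemma}[Completion]\label{lem:complete}
We have $\|F\|=1$. Moreover, any unit vectors $x_1,\dots,x_b$ extend to a unit tuple at which $F=1$.
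\end{lemma}

\begin{proof}
At a unit tuple, $U:=\gamma(x_1)\cdots\gamma(x_{b+n})$ is orthogonal, so $|F|\le1$.

For a unit vector $x$, let $\rho_x$ be the reflection in $x^\perp$. The inverse of $\rho_{x_1}\cdots\rho_{x_b}$ is a product of $k\le n$ reflections. Determinants show that $k\equiv b\equiv n\pmod2$. After appending $n-k$ copies of one reflection, we obtain unit vectors $x_{b+1},\dots,x_{b+n}$ with $\rho_{x_1}\cdots\rho_{x_{b+n}}=I$.

By \eqref{eq:cliff}, $\gamma(x)\gamma(y)\gamma(x)=-\gamma(\rho_xy)$ for unit $x$. Since $b+n$ is even, $U$ commutes with every $\Gamma_a$. Also, $U$ is a linear combination of products $\Gamma_J=\prod_{a\in J}\Gamma_a$ with $|J|$ even. The map $Y\mapsto(Y+\Gamma_aY\Gamma_a)/2$ fixes $U$, annihilates such a $\Gamma_J$ if $a\in J$, and fixes it otherwise. Applying these maps for all $a$ shows that $U$ is scalar. Hence $U=\pm I$, and negating $x_{b+n}$ if necessary gives $F=1$.
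\end{proof}

\subsection{Construction of the tensor}

Add modes $x_{j,b+1},\dots,x_{j,b+n}$ to block $j$, and put
\[
F_j:=F(x_{j,1},\dots,x_{j,b+n}),\qquad S:=\prod_{j=1}^KF_j .
\]
For each cell, let $x'_{j,l}$ be the gradient of $F_j$ with respect to $x_{j,l}$, so that $F_j=\langle x_{j,l},x'_{j,l}\rangle$. The coordinates of $x'_{j,l}$ are integer multilinear forms in the other modes of block $j$. At unit tuples, $\|x'_{j,l}\|\le1$, because $\|F\|=1$.

If a transversal form $g$ uses the set of blocks $J$, define
\[
g^\#:=g(x)\,g(x')\prod_{j\notin J}F_j .
\]
This form is multilinear in all $K(b+n)$ modes. Indeed, in a block $j\in J$, the factor $g(x)$ uses exactly one mode, and $g(x')$ uses exactly the others.

For a transversal system $(g_i)$ of weight $A\ge1$ and an integer $B$, set
\begin{equation}\label{eq:T}
\T:=BS-\sum_ig_i^\# .
\end{equation}
Let $\mu$ be the minimum of $\Phi$ over unit tuples. Note that $0\le\mu\le A$.

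\subsection{Equivalence}

\begin{theorem}[Exact value]\label{thm:second}
If $B\ge4K^2A$, then $\|\T\|=B-\mu$. Furthermore:
\begin{enumerate}
\item[(a)] every assignment of unit vectors to the cells extends to a unit tuple at which $\T=B-\Phi$;
\item[(b)] every maximizer of $|\T|$ satisfies $\Phi=\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Complete each block by Lemma~\ref{lem:complete}. Then $\langle x_{j,l},x'_{j,l}\rangle=1$, which forces $x'_{j,l}=x_{j,l}$. This proves (a), and shows that $\|\T\|\ge B-\mu$.

Now take any unit tuple. Negating $x_{j,b+n}$ changes the sign of $F_j$ and preserves $|\T|$ and $\Phi$. We may therefore assume $F_j\ge0$ for all $j$, and then $0\le S\le F_j\le1$. For a cell in block $j$, write
\[
\bar x:=\frac{x+x'}2,\qquad\Delta:=\frac{x-x'}2,\qquad u:=\frac{\bar x}{\|\bar x\|}.
\]
Here $\bar x\ne0$, since $\langle\bar x,x\rangle=(1+F_j)/2$. From $\|\bar x\|\le1$ and $\|\bar x\|^2-\|\Delta\|^2=F_j$ we obtain
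\begin{equation}\label{eq:mid}
\|\bar x\|^2\ge F_j,\qquad\|\Delta\|^2\le1-F_j\le1-S .
\end{equation}

Fix a form $g$ of the system, using the blocks $J$. Let $\varphi(\theta):=g(\bar x+\theta\Delta)$ and $\eta:=K\sqrt{1-S}$. For $|\theta|\le1$, every argument of $g$ is a convex combination of some $x_{j,l}$ and $x'_{j,l}$, so it has norm at most $1$. Multilinearity and \eqref{eq:mid} give
\[
|\varphi|\le\|g\|,\qquad|\varphi'|\le\|g\|\eta,\qquad|\varphi''|\le\|g\|\eta^2 .
\]
The function $\psi(\theta):=\varphi(\theta)\varphi(-\theta)$ is even, and $|\psi''|\le4\|g\|^2\eta^2$ on $[-1,1]$. By Taylor's theorem,
\[
g(x)g(x')=\psi(1)\ge g(\bar x)^2-2K^2\|g\|^2(1-S).
\]
By \eqref{eq:mid}, $g(\bar x)^2\ge g(u)^2\prod_{j\in J}F_j$. Multiplying by $\prod_{j\notin J}F_j\in[0,1]$, we get
\[
g^\#\ge S\,g(u)^2-2K^2\|g\|^2(1-S)\ge g(u)^2-3K^2\|g\|^2(1-S).
\]
The tuple $u$ does not depend on $g$. Summing over the system therefore yields
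\[
\T\le B-\Phi(u)-(B-3K^2A)(1-S)\le B-\mu .
\]
In the other direction, $\T\ge-A>-(B-\mu)$. Hence $\|\T\|=B-\mu$. At a maximizer we must have $S=1$ and $\Phi(u)=\mu$. But $S=1$ implies $x'=x$ and $u=x$, which proves (b).
\end{proof}

\subsection{Removal of large entries}

The tensor \eqref{eq:T} may have entries as large as $B$. A few more modes reduce its height without changing its norm.

\begin{lemma}\label{lem:height}
Let $E,H,m$ be positive integers with $A\le EH$ and $2^m>E(4K^2+4m+2)$. Put $B:=(2^m-E)H$, so that $B\ge4K^2A$, and let $\T$ be given by \eqref{eq:T}. There is an integer tensor $\widehat\T$ of height at most $H$, with $2m$ additional modes, such that:
\begin{enumerate}
\item[(a)] $\|\widehat\T\|=\|\T\|$;
\item[(b)] substituting suitable fixed unit vectors in the new modes gives $\T$;
\item[(c)] every maximizer of $|\widehat\T|$ restricts to a maximizer of $|\T|$.
\end{enumerate}
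\end{lemma}

\begin{proof}
Expand both copies of $g_i$ in $g_i^\#$ into signed monomials, repeated according to their coefficients. This writes $\sum_ig_i^\#$ as a sum of $A$ integer tensors of norm at most $1$. Distribute these among $E$ groups of at most $H$ terms each. We obtain
\[
\T=\sum_{\sigma\in\{0,1\}^m}\T_\sigma ,
\]
where $E$ summands are the negatives of the group sums and the other $2^m-E$ equal $HS$. Each $\T_\sigma$ is an integer tensor of norm, and hence height, at most $H$. Also $\sum_\sigma\|\T_\sigma-HS\|\le2EH$.

Introduce modes $v_i,\tilde v_i$ for $1\le i\le m$, and put
\[
\beta_{i,0}:=v_i(0)\tilde v_i(0)+v_i(1)\tilde v_i(1),\qquad
\beta_{i,1}:=v_i(0)\tilde v_i(1)+v_i(1)\tilde v_i(0),
\]
\[
Y_\sigma:=\prod_{i=1}^m\beta_{i,\sigma_i},\qquad\widehat\T:=\sum_\sigma\T_\sigma Y_\sigma .
\]
The $Y_\sigma$ are zero-one tensors with disjoint supports, so $\widehat\T$ has height at most $H$. At $v_i=\tilde v_i=(1,1,0,\dots,0)/\sqrt2$, all $Y_\sigma$ equal $1$. This proves (b).

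At any unit tuple, $|\beta_{i,0}|,|\beta_{i,1}|\le1$. By negating $v_i$, we may assume that $\zeta_i:=(\beta_{i,0}+\beta_{i,1})/2\ge0$. Put
\[
\zeta:=\prod_i\zeta_i=2^{-m}\sum_\sigma Y_\sigma\in[0,1].
\]
Then $1-\beta_{i,\sigma_i}\le2(1-\zeta_i)\le2(1-\zeta)$. Telescoping the product gives $0\le1-Y_\sigma\le2m(1-\zeta)$, and hence $|Y_\sigma-\zeta|\le2m(1-\zeta)$. Since $\sum_\sigma(Y_\sigma-\zeta)=0$, we have
\[
\widehat\T=\zeta\,\T+\sum_\sigma(\T_\sigma-HS)(Y_\sigma-\zeta).
\]
Consequently $|\widehat\T|\le\zeta|\T|+(1-\zeta)\,4mEH$. Finally,
\[
\|\T\|\ge B-A\ge(2^m-2E)H>4mEH .
\]
Thus $|\widehat\T|\le\|\T\|$, and equality requires $\zeta=1$ and $|\T|=\|\T\|$. Together with (b), this proves (a) and (c).
\end{proof}

\section{Main Result and Consequences}\label{sec:main}

\subsection{Reduction chain}

Fix $n$ and let $d$ be large. Implied constants in this section depend only on $n$. Choose $b\in\{\lceil\log d\rceil,\lceil\log d\rceil+1\}$ with $b\equiv n\pmod2$, and set
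\[
K:=\Bigl\lfloor\frac d{b+19n}\Bigr\rfloor,\qquad q:=\Bigl\lfloor\frac Kb\Bigr\rfloor,\qquad p:=K-2(n-1)q-2^{n+1}.
\]
These choices agree with \eqref{eq:KV}. They give $q\sim d/\log^2d$ and $pb=d-O(d/\log d)$, so $V-b=(n-1)d-O(d/\log d)$. Since $q^{O(d/\log d)}=2^{O(d)}$, there is a constant $c_n>0$ with
\begin{equation}\label{eq:Q}
Q:=q^{V-b}\ge\Bigl(\frac{c_n\,d}{\log^2d}\Bigr)^{(n-1)d}.
\end{equation}

\begin{proposition}\label{prop:chain}
There is $d_0(n)$ such that the following holds for all $d\ge d_0(n)$ and $H\ge1$. For every layered system $(f_i)$ of weight at most $2^KH$, there are an integer tensor $\T\in(\R^n)^{\otimes d}$ of height at most $H$ and a positive integer $B$ such that:
\begin{enumerate}
\item[(a)] $\|\T\|\le B$;
\item[(b)] if $|\T(x)|=B$ at a unit tuple $x$, then $z(x)$ is defined and is a common zero of the $f_i$;
\item[(c)] for every $z\in[-1,1]^V$, there is a unit tuple $x$ with $z(x)=z$ and $\T(x)\ge B-\sum_if_i(z)^2$.
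\end{enumerate}
\end{proposition}

\begin{proof}
For large $d$ we have $20bK\le2^K$. Theorem~\ref{thm:first} therefore gives a transversal system of weight $A\le5\cdot2^Kn^{6K}H\le n^{8K}H$. Put $E:=n^{8K}$ and $m:=9nK$. For large $d$,
\[
2^m\ge En^K>E(4K^2+4m+2).
\]
Lemma~\ref{lem:height} gives a tensor of height at most $H$ and order $K(b+n)+2m=K(b+19n)\le d$. To reach order $d$, multiply it by coordinate $0$ of each remaining mode. This does not change the norm.

By Theorem~\ref{thm:second}, the norm is $B-\mu$, which proves (a). If the value $B$ is attained in absolute value, then $\mu=0$. Lemma~\ref{lem:height}(c) and Theorem~\ref{thm:second}(b) then give $\Phi(x)=0$, and (b) follows from Theorem~\ref{thm:first}(a). Part (c) follows from Theorem~\ref{thm:first}(b), Theorem~\ref{thm:second}(a) and Lemma~\ref{lem:height}(b).
\end{proof}

The \emph{power chain} is the following layered system. For each $1\le i<V$, it contains $z_{i+1}-z_i^q$ if the two variables lie in the same layer, and $z_{i+1}-z_i$ otherwise. Its weight is less than $4V$. It has exactly one zero for each value of $z_1$. Since $V-b$ of its steps are powers, this zero satisfies
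\begin{equation}\label{eq:tower}
z_V=z_1^{\,Q}.
\end{equation}
The zero lies in $[0,1]^V$ when $z_1\in[0,1]$.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
For every $n\ge2$, there are $c_n>0$ and $d_1(n)$ such that, for all $d\ge d_1(n)$ and all $H\ge1$,
\[
\Bigl(\frac{c_n\,d}{\log^2d}\Bigr)^{(n-1)d}\le\frac{\bits(n,d,H)}{\log(2H)}\le(Cd)^{(n-1)d},
\]
where $C$ is an absolute constant. The lower bound is realized by a tensor whose norm is strictly below the threshold. For fixed $n$, both bounds are $(d!)^{n-1+o(1)}$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}.

For the lower bound, let $t:=\lceil\sqrt{2H}\,\rceil$, and add the polynomials $tz_1-1$ and $z_V$ to the power chain. The resulting weight is at most $4V+1+12H$. This is at most $2^KH$ for large $d$, so Proposition~\ref{prop:chain} provides $\T$ and $B$.

By \eqref{eq:tower}, the system has no zero. As the norm is attained, parts (a) and (b) of the proposition give $\|\T\|<B$. At the zero of the power chain with $z_1=1/t$, every polynomial of the system vanishes except $z_V=t^{-Q}$. Part (c) now gives
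\[
0<B-\|\T\|\le t^{-2Q}\le(2H)^{-Q}.
\]
Apply \eqref{eq:Q}. The last assertion follows from $\log d!=d\log d-O(d)$.
\end{proof}

\subsection{Implications}

\begin{corollary}[Superpolynomial precision]
Let $N=2^d\to\infty$. Then $\bits(2,d,1)=N^{(1+o(1))\log\log N}$. Moreover, there are $2\times\cdots\times2$ tensors $\T$ with $N$ entries in $\{-1,0,1\}$, and integers $B$ with $\|\T\|<B\le N$, such that every rational number in $[\|\T\|,B)$ has a denominator with at least $N^{(1-o(1))\log\log N}$ bits.
\end{corollary}

\begin{proof}
Take $n=2$ and $H=1$ in Theorem~\ref{thm:main}, and note that $d^d=N^{\log\log N}$. We have $B<\|\T\|+1\le N+1$. A rational number with denominator $r$ that is smaller than the integer $B$ is at most $B-1/r$. If it is also at least $\|\T\|$, then $r\ge2^Q$.
\end{proof}

\section{Variants and Extensions}\label{sec:variants}

For a real tensor $\T\ne0$, let $M(\T)$ be the set of unit tuples that maximize $|\T|$. In an affine chart of the product of projective spaces, $M(\T)$ corresponds to the real zero set of
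\begin{equation}\label{eq:chart}
f_\T(y):=\|\T\|^2\prod_j(1+\|y_j\|^2)-\T\bigl((1,y_1),\dots,(1,y_d)\bigr)^2 .
\end{equation}
This polynomial has degree at most $2d$ and $(n-1)d$ variables. Choosing the normalized coordinate in each mode gives $n^d$ such charts, which cover the whole product.

\subsection{Flatness at the optimum}

The \emph{\L{}ojasiewicz exponent} $L(\T)$ is the infimum of those $L>0$ for which there is $c>0$ with
\[
\|\T\|-|\T(x)|\ge c\,\dist(x,M(\T))^L\qquad\text{at all unit tuples }x .
\]
It measures how far a nearly optimal tuple can be from the optimal ones.

\begin{theorem}
For fixed $n\ge2$ and $d\to\infty$, the supremum of $L(\T)$ over nonzero $\T\in(\R^n)^{\otimes d}$ is $(d!)^{n-1+o(1)}$. The same holds with entries restricted to $\{-1,0,1\}$.
\end{theorem}

\begin{proof}
Near a maximizer, a suitable chart is bi-Lipschitz, and $f_\T$ is comparable to $\|\T\|-|\T|$. Theorem~\ref{thm:tools}(a) and compactness give $L(\T)\le(12d)^{(n-1)d}$.

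For the lower bound, apply Proposition~\ref{prop:chain} with $H=1$ to the power chain together with the polynomial $z_V$. The only zero is $z=0$. So $\|\T\|=B$, and every maximizer has $x_{1,1}(1)=0$. For $0<\theta\le1$, take the zero of the power chain with $z_1=\theta$. Part (c) gives a unit tuple $x$ with $|x_{1,1}(1)|\ge\theta/\sqrt n$ and $\|\T\|-|\T(x)|\le\theta^{2Q}$. Letting $\theta\to0$ shows that $L(\T)\ge2Q$.
\end{proof}

\subsection{Best rank-one approximations}

The best rank-one approximations of $\T\ne0$ in the Frobenius norm are the tensors $\T(x)\,x_1\otimes\cdots\otimes x_d$ with $x\in M(\T)$. They form a set homeomorphic to the image of $M(\T)$ in the product of projective spaces.

\begin{theorem}
For fixed $n\ge2$ and $d\to\infty$, the largest number of connected components of this set, over nonzero $\T\in(\R^n)^{\otimes d}$, is $(d!)^{n-1+o(1)}$. The same holds with entries restricted to $\{-1,0,1\}$.
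\end{theorem}

\begin{proof}
Applying Theorem~\ref{thm:tools}(b) to \eqref{eq:chart} in every chart gives the upper bound $n^d(4d)^{(n-1)d}$.

The Chebyshev polynomial $C_q$ has integer coefficients and $q$ distinct roots, all in $[-1,1]$. Its recurrence $C_{r+1}(\theta)=2\theta C_r(\theta)-C_{r-1}(\theta)$ gives $\|C_q\|_1\le3^q$. The layered system $C_q(z_1),\dots,C_q(z_V)$ thus has weight at most $V9^q$, which is at most $2^K$ for large $d$. Apply Proposition~\ref{prop:chain} with $H=1$. Then $\|\T\|=B$, and $x\mapsto z(x)$ maps $M(\T)$ onto the set of $q^V$ zeros. This map is continuous and does not depend on the signs of the modes. Hence there are at least $q^V\ge Q$ components.
\end{proof}

\subsection{Growing dimension}

If a constant factor in the top exponent may be lost, then Lemma~\ref{lem:power} and the quartic construction of \cite{Maj} handle growing dimension as well.

\begin{theorem}
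There are absolute constants $c,C>0$ such that
\[
d^{\,cnd}\log H\le\bits(n,d,H)\le d^{\,Cnd}\log H
\]
whenever $n\ge2$, $d\ge4$, $nd\ge C$ and $H\ge n^{Cd}$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}. For the lower bound, put
\[
k:=\lfloor(d+4)/8\rfloor,\qquad\ell:=k(n-1)-1,\qquad t:=\lfloor H^{1/4}\rfloor .
\]
If $C$ is large, then $\ell\ge2$ and $t\ge4$.

Take vector variables $y_1,\dots,y_k,h_1,\dots,h_{k-1}\in\R^{n-1}$. In each coordinate, impose \eqref{eq:eh} with $p=k$ and $q=k-1$; for $k=1$ this imposes nothing. List the coordinates of the $y_j$ as $z_1,\dots,z_{\ell+1}$. The expression \eqref{eq:P} for $z_i^{k-1}$ does not involve the vector containing $z_i$. Multiplying it by $z_i$ gives an expression $R_i$ for $z_i^k$ that is affine in each vector. Add the equations
\[
tz_1=1,\qquad z_{i+1}=R_i^2\quad(1\le i<\ell),\qquad z_\ell=0,
\]
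\begin{equation}\label{eq:guard}
\prod_j(1+\|y_j\|^2)\prod_r(1+\|h_r\|^2)=4 .
\end{equation}
Homogenize all equations to forms $g_i$ of degree two in each of $2k-1$ vectors $x_j\in\R^n$. Let $\mu$ be the minimum of $\sum_ig_i^2$ over unit tuples. Equation \eqref{eq:guard} becomes $\prod_j\|x_j\|^2=4\prod_jx_j(0)^2$, which excludes zeros at infinity. The affine equations are inconsistent. Hence $\mu>0$.

Now solve all equations other than $z_\ell=0$ and \eqref{eq:guard}. This leaves $z_{\ell+1}$ free. When $z_{\ell+1}=0$, the $z_i$ are nonnegative with sum at most $1/2$, so the coordinates of $h_r$ are nonnegative with sum at most $2^{-r}$. The left side of \eqref{eq:guard} is then at most $\exp(1/4+1/3)<4$. It tends to infinity with $z_{\ell+1}$, so some value of $z_{\ell+1}$ satisfies \eqref{eq:guard}. At that point only $z_\ell=0$ fails, and therefore
\[
0<\mu\le t^{-2(2k)^{\ell-1}}.
\]

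Let $B:=\sum_i\|g_i\|_1^2\le n^{O(k)}t^2$. On unit tuples, the form $B\prod_j\|x_j\|^4-\sum_ig_i^2$ is nonnegative with maximum $B-\mu$. Polarize it in each vector. Theorem~\ref{thm:banach}, applied to one group of four modes at a time, shows that the resulting tensor has norm $B-\mu$. Its order is $8k-4\le d$, and we pad it to order $d$ as before. Multiplication by $24^{2k-1}$ gives an integer tensor of height at most $n^{O(d)}t^2$, which is at most $H$ if $C$ is large. Thus
\[
\bits(n,d,H)\ge2(2k)^{\ell-1}\log t-10k .
\]
Finally, $2k\ge d^{1/4}$, and $k\ge d/11$ gives $\ell-1\ge nd/22-2$. The claim follows.
\end{proof}

\section{Conclusion and Future Directions}

For fixed dimension, the best general guarantee on the gap in Tensor Spectral Threshold is $(2H)^{-(d!)^{n-1+o(1)}}$. Multilinearity, global optimality and small entries together improve the standard separation bound by at most the $o(1)$ term.

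\subsection{Limitations}

\begin{itemize}
\item The results concern precision. They do not bound the running time of algorithms that avoid writing down a separating rational number.
\item The constant in the top exponent is determined only for fixed $n$, and only for the real spectral norm.
\end{itemize}

\subsection{Future directions}

\begin{itemize}
\item \textbf{The logarithmic loss.} Can the factor $\log^2d$ in Theorem~\ref{thm:main} be removed? This would determine the precision up to a factor polynomial in the number of entries.
\item \textbf{Fixed order.} For fixed $d\ge4$ and large $H$, the ratio $\bits(n,d,H)/\log H$ is exponential in $n$. Our bounds do not identify the base.
\item \textbf{Complex tensors.} Lemma~\ref{lem:complete} uses real unit vectors in an essential way. The sharp rate for the complex norm would need a different argument.
\end{itemize}

\end{document}
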